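# The price of choosing the weight function in the mean residual life test of exponentiality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of the mean residual life test of exponentiality depends on a weight function, and the best weight depends on the unknown alternative. We determine the cost of not knowing it. Under the null hypothesis, the smallest $p$-value over all weights is $n^{-\kappa+o_{\mathbb P}(1)}$, where $\kappa\approx0.443$ is given by an explicit series, and its logarithm is asymptotically normal. The proof rests on a closed formula for the Chernoff bound optimised over all weights, and it also covers the weighted Cramér–von Mises statistics. We then construct a test without tuning parameter that detects whatever any regular weight detects from $n$ observations, once its sample size is of larger order than $n(\log n)^{1/4}$. No assumption is made on the alternative, and no test achieves this with a sample size of smaller order.

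## 1 Introduction

The test of exponentiality of Baringhaus and Henze (2000, 2008) integrates the square of an empirical mean residual life process against a weight, which the user has to supply. This article concerns the cost of leaving that choice to the data. Let $X_1,\dots,X_n$ be positive iid. random variables with distribution function $F$, let $\mathcal E$ be the family of exponential laws, and consider
$$H_0:\ F\in\mathcal E .$$
With $Y_j=X_j/\overline X_n$, put
$$D_n(y)=\sum_{j=1}^n(Y_j-y-1)\mathbf 1\{Y_j>y\}=\sum_{j=1}^n\mathbf 1\{Y_j\le y\}-\sum_{j=1}^n\min(Y_j,y) \tag{1}$$
and
$$T_{n,w}=\frac1n\int_0^\infty D_n^2(y)\,w(\mathrm dy).$$
Here a *weight* $w$ is any non-zero Borel measure on $(0,\infty)$ with $\int_0^xy^2w(\mathrm dy)<\infty$ for all $x$. The null law of $T_{n,w}$ is free of the scale parameter. The $p$-value $p_{n,w}$ is the null probability of a value at least as large as the observed one, and the level-$\alpha$ test rejects if $p_{n,w}\le\alpha$.

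Ebner (2022) studied $w(\mathrm dy)=e^{-ay}\mathrm dy$. He showed that the approximate Bahadur efficiency depends markedly on $a$, with different alternatives favouring different values, and he left a data-dependent choice as an open problem. The same issue arises for the weighted statistics of Anderson and Darling (1952); see Ćmiel et al. (2020) for efficiency comparisons of particular weights. Allison and Santana (2015) select the tuning parameter by the bootstrap, Allison et al. (2017) examine this method in simulations, and Tenreiro (2019) treats selection and calibration over a finite set. Klar (2001), Fromont and Laurent (2006) and Schrab et al. (2023) combine finitely many tests. We know of no result that gives the cost of searching the whole class of weights, either in level or in power. We determine both.

The cost in level is governed by $P_n=\inf_wp_{n,w}$. We prove that under $H_0$
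$$\frac{-\log P_n-\kappa\log n}{\sqrt{\log n}}\stackrel{\mathcal D}{\longrightarrow}\mathrm N(0,\sigma^2),\qquad 
\kappa=4\sum_{k=1}^\infty\frac{\mathbb E(Z-1)_+^{2k-1}}{\mathbb E|Z-1|^{2k-1}}\approx0.443, \tag{2}$$
where $Z$ is standard normal and $0<\sigma<\infty$. Exactly exponential data thus yield polynomially small $p$-values if the weight is chosen afterwards, and (2) gives the required correction.

The cost in power is measured against an oracle that knows $F$ and chooses the weight accordingly. The oracle's weights need only be *regular*, which means that a bounded number of extreme observations has negligible influence. We show that matching the oracle costs a factor of order exactly $(\log n)^{1/4}$ in sample size.

**Remark 1.1.**

1. Optimising over point masses alone leads to statistics of the type studied by Berk and Jones (1979) and Jaeschke (1979), for which the relevant scale is $\log\log n$. General weights add up evidence from about $\log n$ nearly independent regions, which explains the polynomial rate in (2).
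2. The closest relatives of (2) that we know are the central limit theorem of Groeneboom and Pyke (1983) for concave majorants and the exponents of Mallein and Miłoś (2018) for a process staying above a given random path. In our problem the optimal weight changes the variance of the process, and catenaries take the place of the line segments of a concave majorant.
3. Multiscale tests built from higher powers of coefficients, and lower bounds from sparse mixtures, are standard in minimax testing; see Ingster and Suslina (2003). Our contribution to the second result is to show that the power of the oracle is controlled by an $\ell^4$-norm, without smoothness or moment assumptions on $F$.

Section 2 solves the optimisation over weights in the Gaussian limit, and Section 3 proves (2). Section 4 gives an expansion of $T_{n,w}$ under alternatives, which Section 5 uses for the comparison with the oracle. Open problems are collected in Section 6, and the Appendix treats the extreme observations.

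## 2 Optimal weights in the Gaussian limit

We describe a point $y>0$ also by
$$u=1-e^{-y},\qquad s=\log\frac u{1-u},\qquad\text{and put}\quad m=m(s)=nu(1-u).$$
Then $ne^{-|s|}/4\le m\le ne^{-|s|}$. Let $U_n(s)=D_n(y)/\sqrt m$, and let $\omega$ be the image of $u(1-u)w(\mathrm dy)$ on the $s$-axis. Writing $\|\cdot\|_\omega$ and $\langle\cdot,\cdot\rangle_\omega$ for the norm and scalar product of $L^2(\omega)$, we have
$$T_{n,w}=\|U_n\|_\omega^2 .$$
Under $H_0$ the limiting covariance of $n^{-1/2}D_n$ is $K_0(y,y')=e^{-y\vee y'}-e^{-y-y'}$; see Ebner (2022), Section 2. The Gaussian counterpart of $U_n$ is therefore the stationary Ornstein–Uhlenbeck (OU) process $U$ with covariance $K(s,t)=e^{-|s-t|/2}$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

For $A,A'\ge0$ we call
$$v_{A,A'}(s)=Ae^s+A'e^{-s}+b,\qquad b=\sqrt{1+4AA'},$$
a *catenary*. We equip the set of catenaries with the measure $\mu=\mathrm dA\,\mathrm dA'/(2b)$. For a continuous function $f$ on a compact set $I\subset\mathbb R$, define
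$$S_I(f)=\mu\{(A,A'):\ v_{A,A'}(s)<f^2(s)\text{ for some }s\in I\}.$$
With $t=\frac12\log(A'/A)$ we have $v_{A,A'}(s)=b+\sqrt{b^2-1}\cosh(s-t)$ and $\mu=\frac14\mathrm db\,\mathrm dt$. Solving for $b$ gives
$$S_I(f)=\frac14\int_{\mathbb R}\sup_{s\in I}g\big(s-t,f^2(s)\big)\,\mathrm dt,\qquad 
g(d,x)=\frac{x^2+\cosh^2d}{x+\cosh d\,\sqrt{x^2+\sinh^2d}}-1 \tag{3}$$
for $x>1$, with $g(d,x)=0$ for $x\le1$. The derivative of $b+\sqrt{b^2-1}\cosh d$ in $b$ exceeds $\cosh d$, so
$$|g(d,x)-g(d,x')|\le|x-x'|/\cosh d. \tag{4}$$

The next theorem identifies $S$ as the best Chernoff exponent. Its proof counts crossing curves, as in Crofton's formula.

**Theorem 2.1.** *Let $G\subset\mathbb R$ be finite and $f:G\to\mathbb R$. Then*
$$\max_\omega\Big\{\tfrac12\|f\|_\omega^2-\log\mathbb E\exp\big(\tfrac12\|U\|_\omega^2\big)\Big\}=S_G(f),$$
*where $\omega$ runs over the finite measures on $G$. Let $\omega^*$ be a maximiser, and let $Q$ be the probability measure with density $e^\Lambda\propto\exp(\frac12\|U\|^2_{\omega^*})$. Put $v(s)=\mathbb E_QU^2(s)$ and $M=1\vee\max f^2$. Then*

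*(a) $1\le v\le M$, the function $\log v$ is 1-Lipschitz, and $v\ge f^2$ on $G$, with equality at the atoms of $\omega^*$;*

*(b) $\mathbb E_Q\Lambda=S_G(f)$ and $\operatorname{Var}_Q\Lambda\le CM^3(1+\operatorname{diam}G)$;*

*(c) $\mathbb E_Q(U(s)-U(t))^2\le CM|s-t|$.*

*Proof.* Regard $K$ as a matrix and $\omega$ as a diagonal matrix, both indexed by $G$. The expectation equals $\det(1-K\omega)^{-1/2}$ if $K^{-1}-\omega$ is positive definite, and it is infinite otherwise. Hence a maximiser exists; we write $\omega$ for it. The partial derivatives of the objective are $(f^2(s)-v(s))/2$. Therefore $v\ge f^2$ on $G$, with equality at the atoms $s_1<\dots<s_k$ of $\omega$, and the maximum equals $\mathbb E_Q\Lambda$. If $\omega=0$, then $f^2\le v\equiv1$ and everything is clear. Let $k\ge1$.

*The shape of $v$.* Under $Q$ the process $U$ is centred Gaussian with covariance $K_Q=\sum_{j\ge0}K(\omega K)^j\ge K$. Since $K$ is the Green function of $-\mathrm d^2/\mathrm ds^2+\frac14$, we have
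$$K_Q(s,t)=\phi(s\wedge t)\psi(s\vee t),\qquad\phi'\psi-\phi\psi'=1 .$$
Here $\phi$ and $\psi$ are positive solutions of $-\phi''+\phi/4=\omega\phi$, with $\phi\propto e^{s/2}$ to the left of $s_1$ and $\psi\propto e^{-s/2}$ to the right of $s_k$.

The atoms cut $\mathbb R$ into intervals numbered $0,\dots,k$. On the $j$th of them, $\phi$ and $\psi$ coincide with functions
$$\phi_j=c_1e^{s/2}+c_2e^{-s/2},\qquad\psi_j=c_3e^{s/2}+c_4e^{-s/2},\qquad c_1c_4-c_2c_3=1 .$$
Both $e^{s/2}\phi$ and $e^{s/2}\psi$ are positive, concave and piecewise linear functions of $e^s$. Thus $\phi\le\phi_j$ and $\psi\le\psi_j$ everywhere, and $c_1,\dots,c_4\ge0$. Since $(c_1c_4+c_2c_3)^2=1+4c_1c_2c_3c_4$, the product $v_j=\phi_j\psi_j$ is a catenary, and $v=\min_jv_j$. Moreover $v_0$ has $A'=0$ and $v_k$ has $A=0$. Catenaries are convex and satisfy $|v_j'|\le v_j-1$. Hence $v$ is maximal at an atom, and (a) follows.

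*The measure of the crossing catenaries.* The difference of two catenaries has constant sign or is strictly monotone. So each set $\{v_{A,A'}<v_j\}$ is empty, a half-line or $\mathbb R$. Let $A,A'>0$. Then the set with $j=0$ is bounded below, and the set with $j=k$ is bounded above. Their intersection over all $j$,
$$O=\{v_{A,A'}<v\},$$
is therefore a bounded open interval. If $O$ meets the $j$th interval, it contains a finite endpoint of that interval, and there $v=f^2$. Consequently $S_G(f)=\mu\{O\ne\emptyset\}$.

Apart from a null set, the catenaries with $O\neq\emptyset$ are parametrised by the left endpoint $s$ of $O$ and their slope $q$ at $s$, where $1-v(s)<q<v'(s)$. At any fixed abscissa, the value $z$ and the slope $q$ of a catenary range over $|q|<z-1$, and $|\partial(z,q)/\partial(A,A')|=2z/b$. Thus $\mu=\mathrm dz\,\mathrm dq/(4z)$. Moving the base point by $\mathrm ds$ along the graph of $v$ changes $z$ by $(v'-q)\,\mathrm ds$. It follows that
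$$S_G(f)=\int_{\mathbb R}\int_{1-v}^{v'}\frac{v'-q}{4v}\,\mathrm dq\,\mathrm ds=\frac12\int\gamma^2v\,\mathrm ds,\qquad\gamma=\frac{v'+v-1}{2v}\in[0,1]. \tag{5}$$

*The value of the maximum.* By the Wronskian identity, $\gamma=\frac12+\psi'/\psi$. Hence
$$\omega=(\gamma-\gamma^2)\,\mathrm ds-\mathrm d\gamma. \tag{6}$$
The function $\gamma$ vanishes to the right of $s_k$ and decays exponentially at $-\infty$. Integrating by parts and using $v'=2\gamma v-v+1$, we get
$$\int f^2\mathrm d\omega=\int v\,\mathrm d\omega=\int(\gamma^2v+\gamma)\,\mathrm ds .$$
Let $h$ be the multiple of $e^{s/2}\psi$ that equals 1 to the right of $s_k$. Then $\gamma=h'/h$ and
$$h(s)=1-\int_{t>s}(1-e^{s-t})h(t)\,\omega(\mathrm dt).$$
The minor of $K$ at $t_1<\dots<t_j$ is $\prod_{i<j}(1-e^{t_i-t_{i+1}})$. Iterating the last equation therefore yields $h(-\infty)=\det(1-K\omega)$, that is, $\log\det(1-K\omega)=-\int\gamma\,\mathrm ds$. The maximum is thus $\frac12\int\gamma^2v\,\mathrm ds$, which equals $S_G(f)$ by (5).

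*The remaining bounds.* Since $(\log(\phi/\psi))'=1/v$, we have $K_Q^2(s,t)=v(s)v(t)\exp(-|\int_s^t1/v|)$. Together with (a) this gives (c) and $K_Q^2(s,t)\le M^2e^{-|s-t|/M}$. By (6), every unit interval has $\omega$-measure at most $5/4$. The bound on $\operatorname{Var}_Q\Lambda=\frac12\iint K_Q^2\,\mathrm d\omega\,\mathrm d\omega$ follows. ∎

We now evaluate $S$ on an OU path. Define the stationary process $\eta(t)=\sup_{s\in\mathbb R}g(s-t,U^2(s))$.

**Lemma 2.2.** *Let $\kappa$ be as in (2), and put $\sigma^2=\frac18\int_{\mathbb R}\operatorname{Cov}(\eta(0),\eta(t))\,\mathrm dt$. Then $0<\sigma^2<\infty$ and*
$$R^{-1/2}\big(S_{[-R,R]}(U)-\kappa R\big)\stackrel{\mathcal D}{\longrightarrow}\mathrm N(0,\sigma^2)\qquad\text{as }R\to\infty .$$

*Proof.* By (3) and (4), $\mathbb E|S_{[-R,R]}(U)-\frac14\int_{-R}^R\eta|=O(1)$. Write $U(s)=\int_{-\infty}^se^{-(s-x)/2}\mathrm dW(x)$. By (4), discarding the increments of $W$ outside $[t-r,t+r]$ changes $\eta(t)$ by $O(e^{-cr})$ in $L^2$. The central limit theorem for stationary functions of an iid. sequence with summable $L^2$-approximation errors (Billingsley, 1968, Theorem 21.1) gives the assertion with $\frac12\mathbb E\eta(0)$ in place of $\kappa$ and with $\sigma^2<\infty$.

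The diffusion $|U|$ is reversible, and two copies of it stay ordered if they coalesce on meeting. Hence $\mathbb E[\eta(t)\mid|U(s)|=x]$ is non-decreasing in $x$. It is also unbounded, so $\operatorname{Cov}(\eta(t),U^2(s))>0$ for all $s,t$. Thus $\operatorname{Cov}(\int_{-R}^R\eta,\int_{-R}^RU^2)\ge cR$ for $R\geq1$, while $\operatorname{Var}\int_{-R}^RU^2\le8R$. The Cauchy–Schwarz inequality gives $\sigma^2>0$.

It remains to compute $\mathbb E\eta(0)$. Fix $b>1$ and put
$$c_\pm=\sqrt{(b\pm1)/2},\qquad\phi=c_+e^{s/2}+c_-e^{-s/2},\qquad\psi=c_-e^{s/2}+c_+e^{-s/2}.$$
Then $v=\phi\psi=b+\sqrt{b^2-1}\cosh s$, and $\eta(0)>b-1$ means that $U/\sqrt v$ leaves $[-1,1]$. The new time $\tau=\log(c_+\phi/(c_-\psi))$ runs through $(0,T)$, where $b=1+2/(e^T-1)$. One checks that
$$2\sinh\frac\tau2=\frac{e^{s/2}}{\sqrt{c_+c_-v}},\qquad2\sinh\frac{T-\tau}2=\frac{e^{-s/2}}{\sqrt{c_+c_-v}},\qquad2\sinh\frac T2=\frac1{c_+c_-}.$$
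For $\tau\le\tau'$ the covariance of $U/\sqrt v$ is therefore $2\sinh\frac\tau2\sinh\frac{T-\tau'}2/\sinh\frac T2$. This is the covariance of the OU bridge from 0 to 0 of length $T$.

Start an OU process at 0, and let $\zeta$ be its first zero after hitting $\pm1$. The transition density from 0 to 0 is proportional to $q(t)=(1-e^{-t})^{-1/2}$. By the strong Markov property, the bridge leaves $[-1,1]$ with probability $\mathbb E[q(T-\zeta);\zeta<T]/q(T)$. Integration over $b$ gives
$$\mathbb E\eta(0)=2\int_0^\infty e^{-T}(1-e^{-T})^{-3/2}\,\mathbb E[q(T-\zeta);\zeta<T]\,\mathrm dT .$$
In terms of the beta function,
$$e^{-T}(1-e^{-T})^{-3/2}=\sum_{k\ge1}\frac{2e^{-kT}}{\mathrm B(k,\frac12)},\qquad\int_0^\infty e^{-kt}q(t)\,\mathrm dt=\mathrm B(k,\tfrac12).$$
Hence $\mathbb E\eta(0)=4\sum_{k\ge1}\mathbb Ee^{-k\zeta}$.

The generator of $U$ is $\frac12(f''-xf')$, and the decreasing positive solution of $f''-xf'=2kf$ is
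$$f_k(x)=\int_0^\infty t^{2k-1}e^{-t^2/2-xt}\,\mathrm dt=\sqrt{2\pi}\,e^{x^2/2}\,\mathbb E(Z-x)_+^{2k-1}.$$
Optional stopping for the two stages of $\zeta$ yields
$$\mathbb Ee^{-k\zeta}=\frac{2f_k(0)}{f_k(1)+f_k(-1)}\cdot\frac{f_k(1)}{f_k(0)}=\frac{2\,\mathbb E(Z-1)_+^{2k-1}}{\mathbb E|Z-1|^{2k-1}} .$$
Thus $\frac12\mathbb E\eta(0)=\kappa$. ∎

To show that no weight does appreciably better than the optimised Chernoff bound, we need an estimate that is uniform over pairs of quadratic forms.

**Lemma 2.3.** *Let $q_1,q_2$ be continuous quadratic forms of a centred Gaussian element $\xi$, with $\operatorname{Var}q_1(\xi)=1$ and $\operatorname{Var}q_2(\xi)\le1$. There is an absolute constant $C$ such that for $0<\varepsilon<\frac12$*
$$\mathbb P\big(q_1(\xi)\ge\mathbb Eq_1(\xi),\ q_2(\xi)\le\mathbb Eq_2(\xi)+\varepsilon\big)\ge\exp\big(-C\varepsilon^{-2}\log(1/\varepsilon)\big).$$

*Proof.* Take $k=\lceil4000\varepsilon^{-2}\rceil$ independent copies $\xi_j$ of $\xi$. For a unit vector $x\in\mathbb R^k$, the element $\xi_x=\sum x_j\xi_j$ has the law of $\xi$. We can write $q_i(\xi_x)-\mathbb Eq_i(\xi)=x^\top M_ix$ with symmetric random matrices $M_i$ whose entries have second moments at most 1.

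The variable $Z_1=k^{-1/2}\operatorname{tr}M_1$ is a standardised Gaussian quadratic form, so $\mathbb EZ_1^4\le15$. This implies $\mathbb E(Z_1)_+\ge\frac18$ and then $\mathbb P(Z_1>\frac1{16})\ge\frac1{256}$. By Chebyshev's inequality, the event
$$\frac{\operatorname{tr}M_1}k>\frac1{16\sqrt k},\qquad\frac{|\operatorname{tr}M_2|}k\le\frac\varepsilon2,\qquad\|M_1\|\vee\|M_2\|\le100k$$
has probability at least $1/400$.

For $k\ge3$, the image of the unit sphere under a pair of real quadratic forms is convex (Brickman, 1961). So some unit vector $x_0$ satisfies $x_0^\top M_ix_0=\operatorname{tr}M_i/k$ for both $i$. On the above event, every unit vector $x$ within distance $r=10^{-4}k^{-3/2}$ of $x_0$ has $x^\top M_1x\ge0$ and $x^\top M_2x\le\varepsilon$. These vectors form a fraction at least $(r/3)^k$ of the sphere. Averaging over $x$ completes the proof. ∎

## 3 Limiting distribution of the smallest p-value under the null hypothesis

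From now on, put
$$L=\log n,\qquad\ell=\log L,\qquad\delta=1/L,\qquad I_n=[-L+20\ell,\ L-20\ell].$$
Estimates involving $n$ are meant for large $n$. On $I_n$ we have $m\ge L^{20}/4$.

In this section the $X_j$ are standard exponential. The normalised spacings $E_i=(n-i+1)(X_{(i)}-X_{(i-1)})$, with $X_{(0)}=0$, are then iid. standard exponential. Let
$$\Sigma_k=\sum_{i\le k}(E_i-1),\qquad B_k=\sum_{i\le k}(E_i/\overline E_n-1).$$
We have $Y_{(k)}=\overline E_n^{-1}\sum_{i\le k}E_i/(n-i+1)$ and $\sum_j\min(Y_j,Y_{(k)})=k+B_k$. By (1),
$$-B_{k+1}-1<D_n(y)\le-B_k\qquad\text{if }Y_{(k)}\le y<Y_{(k+1)}. \tag{7}$$
The following lemma is deterministic.

**Lemma 3.1.** *Let $V:[0,n]\to\mathbb R$ satisfy $V(0)=0$,*
$$|V(x)-V(x')|\le2L\sqrt{|x-x'|+1}\qquad\text{and}\qquad\max_k|\Sigma_k-V(k)|\le2L^3 .$$
*Put $V^\circ(x)=V(x)-xV(n)/n$. Then*
$$Y_{(k)}=\log\frac n{n-k}+O\Big(\frac{L^3\sqrt{k\wedge(n-k)}}{n-k}\Big),\qquad1\le k<n, \tag{8}$$
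*and $|U_n(s)+V^\circ(nu)/\sqrt m|\le\delta$ on $I_n$.*

*Proof.* We have $\overline E_n=1+O(L^3n^{-1/2})$ and $B_k=(\Sigma_k-k\Sigma_n/n)/\overline E_n$. Hence $B_k=V^\circ(k)+O(L^4)$ and $|B_k|\le CL^3\sqrt{k\wedge(n-k)}$. Summation by parts gives
$$Y_{(k)}=\sum_{i\le k}\frac1{n-i+1}+\frac{B_k}{n-k+1}-\sum_{i<k}\frac{B_i}{(n-i)(n-i+1)},$$
and (8) follows. By (8) and monotonicity, the index in (7) is $k=nu+O(L^3\sqrt m)$ for $s\in I_n$. Therefore $D_n(y)=-V^\circ(nu)+O(L^4+L^{5/2}m^{1/4})$. Division by $\sqrt m$ finishes the proof. ∎

Komlós et al. (1976) couple the first $n$ centred partial sums of iid. standard exponential variables with a Brownian motion, so that the maximal error exceeds $C\log n+x$ with probability at most $Ce^{-cx}$. Let $W$ be a Brownian motion and $m_0=\lceil L^2\rceil$. We apply this coupling only to the $E_i$ with $m_0<i\le n-m_0$ and to $W(m_0+\cdot)-W(m_0)$. The $2m_0$ outer spacings are taken independent of everything else.

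Let $\mathcal R$ be the event that the coupling error is at most $L\ell$, that $|W(x)-W(x')|\le L\sqrt{|x-x'|+1}$ on $[0,n]$, and that $\max_k|\Sigma_k-W(k)|\le L^3$. Then $\mathbb P(\mathcal R^c)$ decays faster than any power of $n$. The process $U(s)=-W^\circ(nu)/\sqrt m$ is an OU process, and Lemma 3.1 gives
$$\sup_{I_n}|U_n-U|\le\delta\qquad\text{on }\mathcal R. \tag{9}$$

**Theorem 3.2.** *Under $H_0$ we have $-\log P_n=S_{I_n}(U_n)+o_{\mathbb P}(\sqrt{\log n})$. With $\kappa$ from (2) and $\sigma^2$ from Lemma 2.2,*
$$\frac{-\log P_n-\kappa\log n}{\sqrt{\log n}}\stackrel{\mathcal D}{\longrightarrow}\mathrm N(0,\sigma^2).$$

*Proof.* We enclose $P_n$ between two random variables, so its measurability plays no role. Apply the coupling to the observed sample, whose quantities carry the superscript "obs". Apply it also to an independent sample, which defines the $p$-values.

Put $S=S_{I_n}(U^{\rm obs})$. With probability tending to 1, the observed sample satisfies (9), the conclusion of Lemma A.1(a), and
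$$\sup_{I_n}|U^{\rm obs}|\le\ell/2,\qquad|S-\kappa L|\le\kappa L/2 .$$
We fix such a sample. By (3) and (4), the values of $S_{I_n}$ at $U_n^{\rm obs}$, $(1-2\delta)U^{\rm obs}$ and $(1+3\delta)U^{\rm obs}$ all equal $S+O(\ell^2)$. In view of Lemma 2.2, it suffices to prove $-\log P_n=S+o(\sqrt L)$.

*Upper bound for $P_n$.* Let $f=(1-2\delta)U^{\rm obs}$. By monotone convergence there is a finite $G\subset I_n$ with $S_G(f)\ge S_{I_n}(f)-1$. Use the weight $\omega=\omega^*$ of Theorem 2.1. At its atoms $|U^{\rm obs}|\ge1$. Hence on $\mathcal R$ the inequality $\|U_n\|_\omega\ge\|U_n^{\rm obs}\|_\omega$ implies
$$\|U\|_\omega\ge\|U^{\rm obs}\|_\omega-2\delta\|1\|_\omega\ge\|f\|_\omega .$$
Markov's inequality now gives
$$P_n\le e^{-S_G(f)}+\mathbb P(\mathcal R^c)\le e^{-S+O(\ell^2)}.$$

*Lower bound, Gaussian part.* Apply Theorem 2.1 to $f=(1+3\delta)U^{\rm obs}$, so that $M\le\ell^2$. Since $\log v$ is 1-Lipschitz and $v\ge1\vee f^2$ on $G$, we can take $G\subset I_n$ so fine that
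$$|U^{\rm obs}|\le(1-2\delta)\sqrt v\qquad\text{on }I_n. \tag{10}$$
Let $w$ be any weight, and let $\omega$ now denote the restriction to $I_n$ of the associated measure. If this restriction vanishes, take any non-zero finite measure on $I_n$ instead. For a non-random function $\rho$, specified below, put
$$\mathcal A=\Big\{\|U\|_\omega\ge\|\sqrt v\|_\omega,\ \ \langle U,\rho\rangle_\omega\ge0,\ \ \sup_{|s|\le L}|U(s)|\le\ell^6\Big\}.$$

We have $\mathbb E_Q\|U\|^2_\omega=\|\sqrt v\|_\omega^2$ and $\operatorname{Var}_Q\Lambda\le C\ell^6L$. Lemma 2.3 with $\varepsilon=\ell^{-4}$ gives
$$Q\big(\|U\|_\omega\ge\|\sqrt v\|_\omega,\ \Lambda\le S_G(f)+C\sqrt L/\ell\big)\ge4e^{-\ell^9}.$$
This event and $Q$ are invariant under $U\mapsto-U$, so the sign condition in $\mathcal A$ costs at most a factor $\frac12$. By Theorem 2.1(a),(c) and Gaussian concentration, the last condition in $\mathcal A$ fails with $Q$-probability at most $CLe^{-c\ell^{10}}\le e^{-\ell^9}$. Changing the measure back, we obtain
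$$\mathbb P(\mathcal A)\ge e^{-S-o(\sqrt L)}\qquad\text{uniformly in }w. \tag{11}$$

*Lower bound, extreme observations.* The weight may be arbitrarily heavy outside $I_n$. We therefore modify the extreme spacings so that the new process dominates the observed one there pointwise.

Let $\mathcal O$ be the event that $E_{n-1}\ge1/\ell$ and that, for all $j\le m_0$,
$$|\Sigma_j|\vee|\Sigma_n-\Sigma_{n-j}|\le\ell\sqrt j,\qquad\sum_{i>n-j}E_i\ge j/\ell .$$
This event is independent of $\mathcal A$. Its probability tends to 1 by the law of the iterated logarithm and the strong law of large numbers. So (11) also holds for $\mathcal B=\mathcal A\cap\mathcal O\cap\mathcal R$.

Let $m_1=\lceil L^{21}\rceil$. On $\mathcal B$, the bound on $U$ and the coupling give
$$|\Sigma_j|\vee|\Sigma_n-\Sigma_{n-j}|\le C\ell^6\sqrt j,\qquad\sum_{i>n-j}E_i\ge j/\ell\qquad(j\le m_1). \tag{12}$$
Define $\tilde E_i=c_iE_i$, where
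$$c_j^{-1}=c_{n+1-j}=1+\ell^{10}j^{-1/2}\quad(j\le m_1),$$
and $c_i=1$ for all other $i$. A tilde marks quantities computed from the $\tilde E_i$. We have $\sum_i(c_i-1-\log c_i)\le C\ell^{21}$. Summation by parts and (12) show that on $\mathcal B$
$$\max_k\Big|\sum_{i\le k}(c_i-1)(E_i-1)\Big|\le C\ell^{17}. \tag{13}$$

Let $\Gamma$ be the linear interpolation of $k\mapsto\sum_{i\le k}(c_i-1)$, and choose $\rho(s)=-\Gamma^\circ(nu)/\sqrt m$. We have $|\Gamma(x)-\Gamma(x')|\le C\ell^{10}\sqrt{|x-x'|+1}$. By (13), Lemma 3.1 applies on $\mathcal B$ to the $\tilde E_i$ with $V=W+\Gamma$. Using the definition of $\mathcal A$, the bound $v\ge1$ and (10), we find
$$\|\tilde U_n\|_\omega\ge\|U+\rho\|_\omega-\delta\|1\|_\omega\ge(1-\delta)\|\sqrt v\|_\omega\ge\|U^{\rm obs}\|_\omega+\delta\|1\|_\omega\ge\|U_n^{\rm obs}\|_\omega .$$
Outside $I_n$ we have $|\tilde D_n|\ge|D_n^{\rm obs}|$ by Lemma A.1(b). Thus $\tilde T_{n,w}\ge T_{n,w}^{\rm obs}$ on $\mathcal B$. A change of variables and (13) yield
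$$p_{n,w}=\mathbb E\Big[\mathbf 1\{\tilde T_{n,w}\ge T^{\rm obs}_{n,w}\}\prod_ic_ie^{-(c_i-1)E_i}\Big]\ge e^{-\ell^{22}}\mathbb P(\mathcal B)\ge e^{-S-o(\sqrt L)},$$
uniformly in $w$. ∎

**Remark 3.3.**

1. Let $z_{1-\alpha}$ be the standard normal $(1-\alpha)$-quantile, and put $\alpha_n=n^{-\kappa}\exp(-\sigma z_{1-\alpha}\sqrt{\log n})$. Whatever rule is used to select a weight $\hat w$ from the data, rejecting when $p_{n,\hat w}\le\alpha_n$ has asymptotic level at most $\alpha$. The bound is attained by nearly minimising the $p$-value. With the threshold $n^{-\kappa+\varepsilon}$, that rule would reject a true hypothesis with probability tending to 1.
2. The limit law (2), with the same $\kappa$ and $\sigma$, also holds for the weighted Cramér–von Mises statistics of a simple continuous hypothesis. Indeed, represent $n-1$ uniform order statistics as $(k+B_k)/n$. The count up to $u$ minus $(n-1)u$ satisfies (7) up to an error of at most 1, and $k+B_k\le nu<k+1+B_{k+1}$ replaces (8). In the proof of Theorem 3.2 take $c_{n+1-j}=c_j=(1+\ell^{10}j^{-1/2})^{-1}$. By symmetry, both ends are then covered by the argument for the left zone in Lemma A.1.

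## 4 Behaviour under alternatives

For a finite measure $\omega$ put
$$|\omega|_2=\Big(\sum_{j\in\mathbb Z}\omega((j,j+1])^2\Big)^{1/2}.$$
Since $\operatorname{Var}\|U\|_\omega^2=2\iint e^{-|s-t|}\mathrm d\omega\,\mathrm d\omega$, this is the standard deviation of $\|U\|_\omega^2$ up to absolute factors. We call a sequence of weights $w_n$ *regular* if the associated measures $\omega_n$ are finite and
$$\omega_n\{|s|>L-c\}=o(|\omega_n|_2)\qquad\text{for every }c>0 .$$
The condition concerns only regions in which a bounded number of observations is expected. Every fixed weight with $\int u(1-u)\,\mathrm dw<\infty$ is regular. So is $e^{-a_ny}\mathrm dy$ if $\inf a_n>-1$ and $a_n=o(n)$. Atoms and arbitrary oscillations are allowed.

For distribution functions $F_n$ on $(0,\infty)$ define
$$\vartheta_n(s)=\frac{\sqrt n\,(F_n(y)-u)}{\sqrt{u(1-u)}},\qquad\theta_n=\vartheta_n+H\vartheta_n,$$
where
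$$Hf(s)=\int_{\mathbb R}e^{-|s-t|/2}\,u(t)\big(\mathbf 1\{t<s\}-u(t)\big)f(t)\,\mathrm dt .$$
In terms of $\varphi(y)=\sqrt{u(1-u)}f(s)$, the operator $H$ is the map $\varphi\mapsto e^{-y}\int_0^\infty\varphi-\int_y^\infty\varphi$.

**Lemma 4.1.** *Let $w_n$ be regular. Suppose that $\sup|\vartheta_n|\to0$ and*
$$|\vartheta_n(s)-\vartheta_n(t)|\le|s-t|^{1/4}+m(s)^{-1/4}\qquad(|s|,|t|\le L+1,\ |s-t|\le1). \tag{14}$$
*Then a sample of size $n$ from $F_n$ can be coupled with an OU process $U$ so that*
$$T_{n,w_n}=\|U\|^2_{\omega_n}+\|\theta_n\|^2_{\omega_n}+o_{\mathbb P}(|\omega_n|_2).$$
*The power of the level-$\alpha$ test is at most $\alpha+o(1)$ if $\|\theta_n\|^2_{\omega_n}/|\omega_n|_2\to0$. It tends to 1 if this ratio tends to infinity.*

*Proof.* All $O_{\mathbb P}(1)$ factors below are uniform in $s$. The $\frac14$-Hölder norm of an OU process $V$ on a bounded interval is integrable, and $\sum_{|j|\le L+2}m(j)^{-1/40}\le C$. Hence, for $|s|\le L+1$ and $|s'-s|\le1$,
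$$|V(s)|+|V(s')-V(s)|\,|s'-s|^{-1/4}=O_{\mathbb P}(1)\,m^{1/40}. \tag{15}$$

Let $\Xi_n$ be defined like $\vartheta_n$, with the empirical distribution function in place of $F_n$. Then
$$\Xi_n=e_n(F_n(y))/\sqrt{u(1-u)}+\vartheta_n,$$
where $e_n$ is a uniform empirical process. By Csörgő et al. (1986) there are Brownian bridges $\mathbb B_n$ with
$$\sup_{1/n\le t\le1-1/n}n^{1/10}\,|e_n(t)-\mathbb B_n(t)|\,(t(1-t))^{-2/5}=O_{\mathbb P}(1).$$
Let $V(s)=\mathbb B_n(u)/\sqrt{u(1-u)}$. We claim that
$$\Xi_n=V+\vartheta_n+O_{\mathbb P}(1)\,m^{-1/10}\qquad\text{on }\mathbb R. \tag{16}$$
For $|s|\le L-1$ we have $F_n(y)=u(s')$ with $|s'-s|\le m^{-1/2}$, and (16) follows from (15). For $|s|>L-1$ we use the linear bound $|e_n(t)|\le O_{\mathbb P}(1)\sqrt n\,t(1-t)$, a consequence of Daniels' theorem (see Shorack and Wellner, 1986). It gives $\Xi_n=O_{\mathbb P}(1)$ on this range, where also $V=O_{\mathbb P}(1)m^{-1/10}$. This proves (16).

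Put $\lambda=\overline X_n$, and let now $s'$ be the $s$-coordinate of $\lambda y$. Writing (1) in terms of the empirical distribution function gives the exact identities
$$\sqrt n(1-\lambda)=\int_0^\infty\sqrt{u(1-u)}\,\Xi_n\,\mathrm dy,\qquad 
U_n(s)=\sqrt{\frac{m(s')}{m(s)}}\,\big(\Xi_n+\lambda^{-1}H\Xi_n\big)(s').$$
In particular $\lambda=1+O_{\mathbb P}(n^{-1/2})$. With probability tending to 1, $U_n$ vanishes for $y>2L$. For $y\le2L$ we have $|s'-s|\le C|\lambda-1|(1+y)$, which is both $o_{\mathbb P}(1)$ and $O_{\mathbb P}(1)m^{-1/2}$.

The process $U=V+HV$ is again an OU process. Indeed, on the $y$-axis $1+H$ maps $\mathbf 1\{X\le y\}-u$ to $(X-y-1)\mathbf 1\{X>y\}-(X-1)e^{-y}$. For standard exponential $X$ this has covariance $K_0$; see Ebner (2022), Section 2.

The kernel of $H$ is bounded by $e^{-|s-t|/2}$, and $m(t)/m(s)\le e^{|s-t|}$. So $H$ preserves bounds of order $m^{-1/10}$ and of order $1\vee m^{1/40}$. Also $H\vartheta_n$ is bounded and Lipschitz, with constants tending to 0. Now (14)–(16) give
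$$U_n=U+\theta_n+O_{\mathbb P}(1)m^{-1/10}\quad(|s|\le L),\qquad U_n=O_{\mathbb P}(1)\quad(|s|>L).$$
With $\chi=1\wedge m^{-1/10}$ it follows that
$$\big|T_{n,w_n}-\|U+\theta_n\|^2_{\omega_n}\big|\le O_{\mathbb P}(1)\int\chi\,(1+U^2)\,\mathrm d\omega_n .$$
For every $c>0$ we have $\int\chi\,\mathrm d\omega_n\le Ce^{-c/10}|\omega_n|_2+\omega_n\{|s|>L-c\}$. By regularity, the right-hand side of the last display is $o_{\mathbb P}(|\omega_n|_2)$. Moreover $\operatorname{Var}\langle U,\theta_n\rangle_{\omega_n}\le C|\omega_n|_2^2\sup\theta_n^2=o(|\omega_n|_2^2)$. This proves the expansion, which applies in particular under $H_0$, with $\theta_n=0$.

The variables $(\|U\|^2_{\omega_n}-\omega_n(\mathbb R))/|\omega_n|_2$ are centred weighted sums of independent $\chi_1^2$ variables, with variances bounded away from 0 and $\infty$. They are tight. Every subsequential limit is either non-degenerate normal or has an independent $\chi^2_1$ component, and is therefore continuous. Both assertions about the power follow. ∎

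## 5 Efficiency relative to the best weight

Lemma 4.1 and the Cauchy–Schwarz inequality suggest that the best weight responds to $\sum_j\sup_{(j,j+1]}\theta_n^4$. We build a test from an unbiased estimator of a related fourth-order quantity.

Given $N$ observations, form five disjoint blocks of size $k=\lfloor N/5\rfloor$. Divide the observations of the first four blocks by the mean of the fifth. For an interval $J$ of the $s$-axis, let $p_J$ be its standard exponential probability. Let $\nu_{J,r}$ be the number of rescaled observations of block $r$ that fall into $J$.

Let $j_N$ be the largest integer with $1+e^{j_N}\le k$. The partition $\mathcal J_0$ consists of the cells $J_j=(j,j+1]$ with $-j_N\le j<j_N$, and of the two remaining half-lines $J_{-j_N-1}$ and $J_{j_N}$. For $l\ge1$, let $\mathcal J_l$ consist of the dyadic intervals $J\subset(-j_N,j_N]$ of length $2^{-l}$ with $kp_J\ge1$. For large $N$, the cells of $\mathcal J_0$ also satisfy $kp_J\ge1$. Define
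$$\Psi_N=\sum_{l\ge0}2^{-l}\sum_{J\in\mathcal J_l}\ \prod_{r=1}^4\frac{\nu_{J,r}-kp_J}{\sqrt{kp_J}} .$$
This statistic is scale invariant. We reject $H_0$ if it exceeds its null $(1-\alpha)$-quantile, which gives a test of level $\alpha$.

Conditionally on the fifth block, let $F$ denote the law of the rescaled observations, and put
$$\tau_J=\frac{\sqrt k\,(F(J)-p_J)}{\sqrt{p_J}},\qquad\Theta_l=\sum_{J\in\mathcal J_l}\tau_J^4,\qquad\Theta=\sum_l2^{-l}\Theta_l .$$

**Lemma 5.1.** *For every $F$, the conditional mean of $\Psi_N$ is $\Theta$, and its conditional standard deviation is at most $C(\sqrt{\log N}+\Theta^{7/8})$. The critical value is $O(\sqrt{\log N})$.*

*Proof.* The mean follows from the independence of the blocks. Fix $l$, and let $(c_{JJ'})$ be the covariance matrix of the standardised counts of one block. It is dominated by the diagonal matrix with entries $d_J=F(J)/p_J\le1+|\tau_J|$. By Schur's product theorem, the domination persists for entrywise powers. The variance of the $l$th inner sum is therefore
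$$\sum_{J,J'}\big[(\tau_J\tau_{J'}+c_{JJ'})^4-(\tau_J\tau_{J'})^4\big]\le\sum_J\big[(\tau_J^2+d_J)^4-\tau_J^8\big]\le C\big(2^l\log N+\Theta_l^{7/4}\big).$$
Since $\Theta_l\le2^l\Theta$, summing the standard deviations with weights $2^{-l}$ gives the bound.

Under $H_0$, the law $F$ is exponential with rate $\lambda=1+O_{\mathbb P}(k^{-1/2})$. For $\lambda>\frac12$ and all $l$, the $\chi^2$-divergence gives $\sum_{J\in\mathcal J_l}\tau_J^2\le k(\lambda-1)^2/(2\lambda-1)$. Hence $\Theta=O_{\mathbb P}(1)$ and $\Psi_N=O_{\mathbb P}(\sqrt{\log N})$. ∎

**Theorem 5.2.** *Fix $\alpha\in(0,1)$, and let $N=N_n$ be a sequence of sample sizes.*

*(a) Suppose that $N/(n(\log n)^{1/4})\to\infty$. Let $F_n$ be arbitrary distributions on $(0,\infty)$. If some regular sequence $w_n$ satisfies*
$$\liminf_{n\to\infty}\mathbb P_{F_n}(p_{n,w_n}\le\alpha)>\alpha,$$
*then the power of the test based on $\Psi_N$ against $F_n$ tends to 1.*

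*(b) Suppose that $N/(n(\log n)^{1/4})\to0$. For any level-$\alpha$ tests of $H_0$ based on $N$ observations, there are distributions $F_n$ and a regular sequence $w_n$ such that the power of these tests against $F_n$ is at most $\alpha+o(1)$, whereas $\mathbb P_{F_n}(p_{n,w_n}\le\alpha)\to1$.*

*Proof.* (a) Suppose that along a subsequence the test accepts with probability at least $c_0>0$. For each such $n$, fix a value of the fifth block for which the conditional acceptance probability is at least $c_0$. Since $T_{n,w}$ is scale invariant, we may replace $F_n$ by the corresponding rescaled law. Lemma 5.1 and Chebyshev's inequality give $\Theta=O(\sqrt{\log N})$. By the assumption on $N$,
$$(n/k)^2\,\Theta\to0. \tag{17}$$

Let $a_j^4$ be the contribution to $\Theta$ of the cells contained in $J_j$, so that $\sum_ja_j^4=\Theta$. A cell $J\in\mathcal J_l$ inside $J_j$ has probability of order $2^{-l}e^{-|j|}$. Hence
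$$|F_n(J)-p_J|\le Ck^{-1/2}e^{-|j|/2}\,2^{-l/4}a_j .$$
For a unit cell $J_j$, let $l_j$ be the last level $l$ at which all its dyadic subintervals belong to $\mathcal J_l$. The cells of this level have probability at most $C/k$ and length at most $Ce^{|j|}/k$.

An interval $J\subset J_j$ of length $d$ is a union of at most two cells of each level $l\le l_j$ with $2^{-l}\le d$, and of subsets of two cells of level $l_j$. For a subset of a cell $J'$, the discrepancy is at most $|F_n(J')-p_{J'}|+p_{J'}$. Therefore
$$\sqrt n\,e^{|j|/2}\,|F_n(J)-p_J|\le C\sqrt{\frac nk}\,a_j\Big(d+\frac{e^{|j|}}k\Big)^{1/4}+C\,\frac nk\,m(j)^{-1/2}. \tag{18}$$
Adding the cells of $\mathcal J_0$ in the tail beyond $J_j$ gives
$$\sup_{J_j}|\vartheta_n|\le C\sqrt{\frac nk}\sum_ie^{-|i-j|/2}a_i+C\,\frac nk\,m(j)^{-1/2}.$$
Let $R=\lfloor L+\frac12\log(k/n)\rfloor$, so that $R-L\to\infty$ and $j_N-R\to\infty$. By Young's inequality and (17),
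$$\sum_{|j|\le R+1}\sup_{J_j}\vartheta_n^4\le C(n/k)^2\Theta+C(n/k)^3\to0 .$$
Together with (17) and (18), this also gives (14).

It follows further that the two tails $\{s\le-R\}$ and $\{s>R\}$ have $F_n$-mass $o(1/n)$. Within each tail, we redistribute this mass proportionally to the exponential density. This changes the power of any test based on $n$ observations by $o(1)$. Afterwards $|\vartheta_n(s)|\le C|\vartheta_n(\pm R)|e^{-(|s|-R)/2}$ in the tails, so that
$$\sum_{j\in\mathbb Z}\sup_{(j,j+1]}\vartheta_n^4\to0 .$$
By Young's inequality the same holds for $\theta_n$. Thus
$$\|\theta_n\|^2_{\omega_n}\le|\omega_n|_2\Big(\sum_j\sup_{(j,j+1]}\theta_n^4\Big)^{1/2}=o(|\omega_n|_2).$$
By Lemma 4.1, the power of $T_{n,w_n}$ is at most $\alpha+o(1)$ along the subsequence. This is a contradiction.

(b) Choose $\varepsilon=\varepsilon_n\to0$ with $\varepsilon^2L^{1/4}\to\infty$ and $\varepsilon^2N/n\to0$. Let $\Phi$ be smooth and supported in $(0,1)$, with $\Phi(\frac12)=1$ and $\Phi'(\frac12)=0$. Put $\Phi_j(y)=e^{-j/2}\Phi(y-j)$ and $r=\lfloor\sqrt{L/2}\rfloor$.

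Split $\{1,\dots,r^2\}$ into $r$ groups of size $r$. Let $\mathcal I$ contain one index from each group, and set
$$F_{\mathcal I}(y)=1-e^{-y}+\varepsilon n^{-1/2}\sum_{j\in\mathcal I}\Phi_j'(y).$$
Its density with respect to the standard exponential law is $1+\varepsilon n^{-1/2}\sum_{j\in\mathcal I}h_j$, where $h_j=e^y\Phi_j''$. The $h_j$ are centred, have disjoint supports, are bounded by $Cn^{1/4}$, and have a common variance $c_\Phi$. In particular $F_{\mathcal I}$ is a distribution function.

Let $\mathcal I$ and $\mathcal I'$ be independent and uniformly distributed. Then $|\mathcal I\cap\mathcal I'|$ is binomial with parameters $r$ and $1/r$. The null second moment of the averaged likelihood ratio of $N$ observations is
$$\mathbb E\big(1+c_\Phi\varepsilon^2|\mathcal I\cap\mathcal I'|/n\big)^N\le\exp\big(e^{c_\Phi\varepsilon^2N/n}-1\big)\to1 .$$
So the average power of the given tests is at most $\alpha+o(1)$. The same is then true of their power against some $F_n=F_{\mathcal I_n}$.

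Let $\omega_n$ put unit mass at the $s$-coordinates of the points $y=j+\frac12$, $j\in\mathcal I_n$. This sequence is regular, and $|\omega_n|_2=\sqrt r$. The function $\vartheta_n$ is bounded and Lipschitz with constants $O(\varepsilon)$, so Lemma 4.1 applies. Since
$$\sqrt{u(1-u)}\,\theta_n=\varepsilon\sum_{j\in\mathcal I_n}(\Phi_j'+\Phi_j),$$
we have $\theta_n\ge\varepsilon$ at the atoms. Hence $\|\theta_n\|^2_{\omega_n}/|\omega_n|_2\ge\varepsilon^2\sqrt r\to\infty$, and the power of $T_{n,w_n}$ tends to 1. ∎

**Remark 5.3.** Part (a) covers every choice $a=a(n,F)$ of the tuning parameter with $\inf a>-1$ and $a=o(n)$. The alternatives may be discrete or have infinite mean. The lower bound in (b) concerns the whole class of regular weights, and it remains true if the scale parameter is known. We do not claim it for the one-parameter family alone.

## 6 Conclusions and Outlook

We have determined the cost of not knowing the right weight for the mean residual life test. An unrestricted search over weights is compensated by lowering the nominal level to $n^{-\kappa+o(1)}$, and Theorem 3.2 supplies the second-order term needed for an asymptotically exact level. The power of the best regular weight is available without a search, at a cost of order $(\log n)^{1/4}$ in sample size, and this cost cannot be avoided.

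Several questions remain open. Both results live on a logarithmic scale, so convergence should be expected to be slow, and we have not studied finite-sample performance. The constant $\sigma^2$ is known only as an integrated covariance. The statistic $\Psi_N$ was designed for a short proof; averaging it over all splits into blocks is a natural improvement, and the sharp constant in Theorem 5.2 is unknown. Finally, Theorem 2.1 relies on the Markov property of the limit process. It would be interesting to find the analogue of $\kappa$ for smoother processes, such as the integrated distribution function process of Klar (2001).

## References

Allison, J. S. and Santana, L. (2015). On a data-dependent choice of the tuning parameter appearing in certain goodness-of-fit tests. *J. Stat. Comput. Simul.* 85, 3276–3288.

Allison, J. S., Santana, L., Smit, N. and Visagie, I. J. H. (2017). An 'apples to apples' comparison of various tests for exponentiality. *Comput. Statist.* 32, 1241–1283.

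Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23, 193–212.

Baringhaus, L. and Henze, N. (2000). Tests of fit for exponentiality based on a characterization via the mean residual life function. *Statist. Papers* 41, 225–236.

Baringhaus, L. and Henze, N. (2008). A new weighted integral goodness-of-fit statistic for exponentiality. *Statist. Probab. Lett.* 78, 1006–1016.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* 47, 47–59.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Brickman, L. (1961). On the field of values of a matrix. *Proc. Amer. Math. Soc.* 12, 61–66.

Ćmiel, B., Inglot, T. and Ledwina, T. (2020). Intermediate efficiency of some weighted goodness-of-fit statistics. *J. Nonparametr. Stat.* 32, 667–703.

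Csörgő, M., Csörgő, S., Horváth, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* 14, 31–85.

Ebner, B. (2022). The test of exponentiality based on the mean residual life function revisited. arXiv:2209.05153.

Fromont, M. and Laurent, B. (2006). Adaptive goodness-of-fit tests in a density model. *Ann. Statist.* 34, 680–720.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11, 328–345.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* 7, 108–115.

Klar, B. (2001). Goodness-of-fit tests for the exponential and the normal distribution based on the integrated distribution function. *Ann. Inst. Statist. Math.* 53, 338–353.

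Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34, 33–58.

Mallein, B. and Miłoś, P. (2018). Brownian motion and random walk above quenched random wall. *Ann. Inst. H. Poincaré Probab. Statist.* 54, 1877–1916.

Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023). MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24(194), 1–81.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Tenreiro, C. (2019). On the automatic selection of the tuning parameter appearing in certain families of goodness-of-fit tests. *J. Stat. Comput. Simul.* 89, 1780–1797.

## Appendix A: The extreme observations

We use the notation of Section 3. The complement of $I_n$ consists of a left zone, where we put $x=ny$, and a right zone, where we put $x=ne^{-y}$. In both zones $x<L^{20}$.

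**Lemma A.1.** *(a) Under $H_0$ the following holds with probability tending to 1, in both zones: no $Y_j$ lies in the part $x<1/\ell$, and $|D_n(y)|\le\ell\sqrt x$ for $x\ge1/\ell$.*

*(b) If the observed sample has these properties, then on $\mathcal B$ we have $|\tilde D_n|\ge|D_n^{\rm obs}|$ in both zones.*

*Proof.* (a) Count the $Y_j\le y$ in the left zone and the $Y_j>y$ in the right zone. Since $\overline X_n=1+O_{\mathbb P}(n^{-1/2})$, Daniels' theorem shows that with probability tending to 1 these counts are at most $\ell^{1/8}x$ for all $x\ge1/\ell$. In particular they vanish at $x=1/\ell$.

By the law of the iterated logarithm, $|B_j|\vee|B_{n-j}|\le\ell^{1/8}\sqrt j$ for all $j\le m_1$, with probability tending to 1. For $x\ge1/\ell$, (7) then gives
$$|D_n(y)|\le1+\ell^{1/8}\sqrt{\ell^{1/8}x+1}\le\ell\sqrt x .$$

(b) On $\mathcal B$ the mean of the $\tilde E_i$ is $1+O(L^3n^{-1/2})$.

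*Left zone.* The factors $c_j$ increase in $j\le m_1$. By (12),
$$n\tilde Y_{(j)}\le j\,\frac{\sqrt j+\ell^7}{\sqrt j+\ell^{10}},\qquad j\le m_1 .$$
For $x\ge1/\ell$ take $j=\lceil x+\ell\sqrt x\rceil$. Then $j/x\le1+2\ell/\sqrt x$ and $\sqrt j+\ell^7\le\ell^8\sqrt x$. Hence
$$\frac{\sqrt j+\ell^{10}}{\sqrt j+\ell^7}\ge1+\frac{\ell^2-1}{\sqrt x}\ge\frac jx .$$
So $\tilde Y_{(j)}\le y$, and (1) gives $\tilde D_n(y)\ge j-x\ge\ell\sqrt x$. For $x<1/\ell$ we have $D_n^{\rm obs}(y)=-x$, while $\tilde D_n(y)$ either equals $-x$ or is at least $1-x>x$.

*Right zone.* For $x<1/\ell$ we have $D_n^{\rm obs}(y)=0$, so let $x\ge1/\ell$. Since $c_{n+1-i}\ge1+\ell^{10}j^{-1/2}$ for $i\le j$, (12) yields
$$-\tilde B_{n-j}\ge\ell^9\sqrt j-C\ell^6\sqrt j-1\ge\ell^8\sqrt j+1,\qquad1\le j\le m_1 .$$
Let $r$ be the number of $\tilde Y_j$ exceeding $y$. By (8), $\tilde Y_{(n-m_1)}=\log(n/m_1)+o(1)<y$, so $r\le m_1$. If $r\ge2$, then (7) gives
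$$\tilde D_n(y)\ge\ell^8\sqrt{r-1}. \tag{19}$$
Summation by parts and (12) show that
$$\tilde Y_{(n-j)}=\tilde Y_{(n-m_1)}+\sum_{j<i\le m_1}\frac{\tilde E_{n+1-i}}i+o(1)\ge\log\frac nj-\frac{C\ell^6}{\sqrt j}-o(1),$$
where we used only $\tilde E_{n+1-i}\ge E_{n+1-i}$.

For $j=1$ we may add $(\tilde E_{n-1}-E_{n-1})/2\ge\ell^9/3$ to this lower bound. Hence $\tilde Y_{(n-1)}>\log(n\ell)\ge y$, so $r\ge2$. By (19), $\tilde D_n(y)\ge\ell\sqrt x$ whenever $x\le\ell^{14}$.

For $x>\ell^{14}$, the choice $j=\lceil x/4\rceil$ gives $\tilde Y_{(n-j)}>\log(n/x)=y$. Then $r-1\ge x/4$, and (19) again yields $\tilde D_n(y)\ge\ell\sqrt x$. ∎
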